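# A Leave-One-Out Proof of the Bias-Variance Tradeoff of Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A source task can improve or damage the prediction of a target task. For two high-dimensional linear regression tasks, the main theorem of [1] decides between these outcomes by comparing two deterministic quantities. Its proof rests on an anisotropic local law for a sum of sample covariance matrices. We give a short proof that uses real variables only and takes two classical moment inequalities as its only outside input. The bias is obtained by multiplying the normal equations by one well-chosen vector. We keep the assumptions, the probability bound and the rate $p^{-1/2+\varepsilon}$ of [1]. The error margin of the theorem shrinks by a factor $\sqrt{\rho_1}$, where $\rho_1$ is the number of source samples per dimension.

## 1 Introduction

Training one model on two datasets has two opposing effects. The extra samples reduce the variance, while the mismatch between the tasks creates a bias. When the dimension $p$ is proportional to the sample sizes, the two effects can have the same order. Predicting the sign of the transfer then requires their leading constants.

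The main theorem of [1] (Theorem 3.2 there, stated formally as Theorem C.4) makes this prediction for non-Gaussian features, allowing the tasks to differ in both covariance and regression vector. Its proof linearizes the resolvent and proves an entrywise local law. It upgrades that law by polynomialization and by comparison with Gaussian matrices, referring to [3, 4] for the details. It then differentiates the resolvent through a contour integral and approximates the bias using the sharp edges of the Marchenko–Pastur law. More recent methods avoid the local law, but still reach second-order quantities by differentiating a family of deterministic equivalents [9, 13].

**Main results.** We prove the theorem without any of these steps.

- **Variance.** Removing one sample at a time gives two scalar equations. Their stability follows from monotonicity in a single ratio. No spectral parameter is varied.
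- **Bias.** We study the estimator itself instead of a squared resolvent. Testing its normal equations against one affine function of the estimator makes the unknown second moments cancel.
- **Transfer.** A scalar inequality shows that the resulting bias lies well inside the margin allowed in [1].

The proof is complete in Appendices A–D. It includes the required lower bound on the smallest eigenvalue, so no theorem about random matrices is assumed.

## 2 Problem Formulation for Two Tasks

**Problem setup.** Task 1 is the source and task 2 is the target. For $k=1,2$, we observe $Y_k=X_k\beta_k+\varepsilon_k$ with $X_k=Z_k\Sigma_k^{1/2}\in\mathbb R^{n_k\times p}$. The assumptions are those of [1, Theorem C.4].

- The sample sizes are $n_k=\rho_kp$, for fixed $\rho_k>1$.
- Each $Z_k$ has i.i.d. entries with mean zero and variance one. Every moment of the entries is bounded uniformly in $p$.
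- Each $\Sigma_k$ is deterministic and positive definite, with bounded condition number.
- Each $\varepsilon_k$ has i.i.d. centered entries of variance $\sigma^2>0$, and $Z_1,Z_2,\varepsilon_1,\varepsilon_2$ are independent.

We take $\beta_1,\beta_2$ to be deterministic. If they are random and independent of the designs and the noise, we condition on them. An event holds *with high probability* (w.h.p.) if its complement has probability $O(p^{-q})$ for every fixed $q$. Constants depend only on $\rho_1,\rho_2$, the moment bounds and the condition numbers. We write $\tau=p^{-1}\operatorname{Tr}$.

**Problem statement.** Let $v\in\mathbb R$ be the ratio of the two output weights. The hard parameter sharing estimator $\hat\beta(v)$ minimizes $\|vX_1\beta-Y_1\|^2+\|X_2\beta-Y_2\|^2$, and its loss is
$$L(v)=\mathbb E_{\varepsilon_1,\varepsilon_2}\big\|\Sigma_2^{1/2}(\hat\beta(v)-\beta_2)\big\|^2 .$$
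Single-task learning has loss $L(0)$. The multi-task loss in [1, (B.5)] is $L(\hat v)$, where $\hat v$ is tuned on validation data. Our results hold for all $v$ on a single event, so they apply to any data-dependent $\hat v$.

Set
$$M=v\Sigma_1^{1/2}\Sigma_2^{-1/2},\qquad u=\Sigma_1^{1/2}(\beta_1-v\beta_2),\qquad W=M^\top Z_1^\top Z_1M+Z_2^\top Z_2 .$$
Solving the least squares problem gives
$$\Sigma_2^{1/2}(\hat\beta(v)-\beta_2)=W^{-1}\big(M^\top Z_1^\top Z_1u+M^\top Z_1^\top\varepsilon_1+Z_2^\top\varepsilon_2\big).$$
Hence $L(v)=\mathrm{Bias}(v)+\mathrm{Var}(v)$, where
$$\mathrm{Bias}(v)=\|W^{-1}M^\top Z_1^\top Z_1u\|^2,\qquad \mathrm{Var}(v)=\sigma^2\operatorname{Tr}W^{-1}.\tag{2.1}$$

## 3 Comparing the Multi-Task and Single-Task Losses

### 3.1 Analyzing the Bias and Variance using Leave-One-Out

Put $A_1=M^\top$, $A_2=I$, $C_k=A_kA_k^\top$, $u_1=u$ and $u_2=0$. Define $b_1,b_2>0$ and $\kappa_1,\kappa_2$ by
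$$b_k\big(1+\tau(C_kQ)\big)=\rho_k,\qquad Q=(b_1C_1+b_2C_2)^{-1},\tag{3.1}$$
$$\kappa_k=\frac{b_k^2}{\rho_k}\,\tau(C_kQDQ),\qquad D=I+\kappa_1C_1+\kappa_2C_2 .\tag{3.2}$$
Both systems have unique solutions by Lemma A.1. They are equations (C.6) and (C.7) of [1], with $b_k=(\rho_1+\rho_2)\hat a_k$, $\kappa_1=\hat a_4$, $\kappa_2=\hat a_3$, and with $\hat\lambda_j$ the singular values of $M$. Finally, let
$$m=b_1QA_1u,\qquad B_\star=\|m\|^2+\sum_{k=1}^2\kappa_k\|u_k-A_k^\top m\|^2 .\tag{3.3}$$

**Lemma 3.1** (Bias and variance). *Fix $\varepsilon>0$. W.h.p., for all $v\in\mathbb R$ simultaneously,*
$$|\mathrm{Var}(v)-\sigma^2\tau(Q)|\le \sigma^2p^{-1/2+\varepsilon},\qquad |\mathrm{Bias}(v)-B_\star|\le p^{-1/2+\varepsilon}\,\frac{\|u\|^2}{1+\|M\|^2}.$$

The first estimate is the variance bound of [1, Lemma 3.1]. The second identifies the limit of the bias, which [1] only approximates (see Remark C.7 there).

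**Proof overview.** The bias is the squared norm of a least squares solution $\gamma$. Let $\xi=\gamma-m$. Testing the normal equations against constant vectors gives $\mathbb E\xi\approx0$. Testing them against $QD\xi$ gives
$$\mathbb E\|\xi\|^2+\sum_k\kappa_k\,\mathbb E\,\xi^\top C_k\xi\ \approx\ \sum_k\kappa_k\big(\|u_k-A_k^\top m\|^2+\mathbb E\,\xi^\top C_k\xi\big).$$
The terms $\mathbb E\,\xi^\top C_k\xi$ cancel, which leaves (3.3). The full argument is in Appendix C.

### 3.2 Positive and Negative Transfer

For $v\ne0$, let $\lambda$ be the smallest singular value of $M$. The quantities in [1, (C.9), (C.12), (C.13)] are
$$\Delta_{\rm var}=\sigma^2\Big(\frac1{\rho_2-1}-\tau(Q)\Big),\qquad \Delta_{\rm bias}=\rho_1^2\,u^\top MQDQM^\top u,$$
$$\delta=\frac{(1+\rho_1^{-1/2})^4-1}{(1-\rho_1^{-1/2})^4}\cdot\frac{\|u\|^2}{\lambda^2}.$$

**Theorem 3.2** (Two tasks). *W.h.p., the following statements hold for all $v\neq0$ simultaneously.*

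- *If $\Delta_{\rm var}-\Delta_{\rm bias}\ge\delta/\sqrt{\rho_1}$, then $L(v)<L(0)$.*
- *If $\Delta_{\rm var}-\Delta_{\rm bias}\le-\delta/\sqrt{\rho_1}$, then $L(v)>L(0)$.*

Taking $v=\hat v$ gives Theorem C.4 of [1], which has the larger margin $\delta$. If $\hat v=0$, the two losses coincide. The proof is in Appendix B.

The main text of [1] states the theorem with a fixed margin $\delta_0>0$ and two unspecified deterministic functions. In that setting $\sigma$ and $\|\Sigma_k^{1/2}\beta_k\|$ are bounded. Since $u=\Sigma_1^{1/2}\beta_1-M\Sigma_2^{1/2}\beta_2$, we then have $\|u\|^2=O(1+\|M\|^2)$. Lemma 3.1, applied at $v$ and at $0$, gives
$$L(v)-L(0)=B_\star-\Delta_{\rm var}+O(p^{-1/2+\varepsilon})$$
uniformly in $v$. That version therefore holds as well, with the functions $B_\star$ and $\Delta_{\rm var}$, for every $\delta_0>0$ and every $\rho_1>1$.

## 4 Related Work

*Two-task regression.* The theorem and equations (3.1)–(3.2) come from [1]. Yang et al. [2] develop the same local-law analysis under weaker moment and sample size assumptions. Precise risk formulas for related pooled estimators are known. Subramonian et al. [11] use operator-valued free probability, and Wu et al. [12] treat ridge regression with commuting covariances. Kovačević et al. [13] obtain bias and variance equivalents for private transfer learning, and Song et al. [14] study minimum norm interpolation. Formula (3.3) belongs to this family. The contribution here is its short derivation and the deduction of Theorem 3.2.

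*Random matrix theory.* Anisotropic local laws [3, 4], recently extended in [5, 6], give much more information than the theorem needs. Step II of Appendix C is the standard leave-one-out computation of Bai and Zhou [7], with intermediate deterministic weights as in Louart and Couillet [8]. The closest general method is that of Louart [9]. It handles heterogeneous covariances at spectral parameters outside $[0,\infty)$, and obtains products of resolvents from complex matrix deformations and Cauchy's formula. Our problem sits at the excluded point $0$, and Step III replaces the deformation by one identity. Computing an estimator's second moment from leave-one-out residuals is an idea of El Karoui et al. [10].

*The smallest eigenvalue.* Lemma C.1 is known in much greater generality [17, 18]. Its proof below specializes the barrier method of Batson, Spielman and Srivastava [15], with the random shifts of Srivastava and Vershynin [16] and the backward shifts of Chafaï and Tikhomirov [17].

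## 5 Conclusions and Open Problems

The two-task theorem of [1] follows from the normal equations, the Sherman–Morrison formula and two moment inequalities. We have not reproved the local law of [1], nor the extensions to finitely many moments and to other sample size regimes in [1, 2]. It would be interesting to know whether the argument remains this short in those regimes, or when the condition numbers grow with $p$.

## References

[1] Anonymous. Revisiting the bias-variance tradeoff of multi-task learning in high dimensions. Submitted to NeurIPS, 2020.

[2] F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR*, 26(113):1–88, 2025.

[3] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 19, 2014.

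[4] A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 169, 2017.

[5] Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[6] R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[7] Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 18, 2008.

[8] C. Louart and R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.

[9] C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.

[10] N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.

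[11] A. Subramonian, S. J. Bell, L. Sagun, and E. Dohmatob. An effective theory of bias amplification. arXiv:2410.17263.

[12] D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

[13] F. Kovačević, E. Cyffers, S. Sarao Mannelli, and M. Mondelli. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.

[14] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, and P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.

[15] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[16] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41, 2013.

[17] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 170, 2018.

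[18] K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. arXiv:1409.7975.

[19] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

## A Details of the Deterministic Equations

Write $M=(\tan\varphi)N$, where $N=\Sigma_1^{1/2}\Sigma_2^{-1/2}/\|\Sigma_1^{1/2}\Sigma_2^{-1/2}\|$ and $|\varphi|<\pi/2$. To treat all $v$ together, we sometimes multiply $A_1$ and $A_2$ by $\cos\varphi$. This gives the *normalized model*
$$A_1=(\sin\varphi)N^\top,\qquad A_2=(\cos\varphi)I,\qquad cI\preceq C_1+C_2\preceq I.\tag{A.1}$$
In (3.1)–(3.3), normalization leaves $b$, $D$ and $A_k^\top m$ unchanged. It divides $Q$, $\kappa$ and $B_\star$ by $\cos^2\varphi=(1+\|M\|^2)^{-1}$.

**Lemma A.1.**

*(a) System (3.1) has a unique positive solution, and*
$$b_1=\rho_1-h,\qquad b_2=\rho_2-1+h,\qquad h:=\tau(b_1C_1Q)\in[0,1].\tag{A.2}$$
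*If a positive pair $\tilde b$ satisfies both equations up to an error $\eta$, then $\|\tilde b-b\|=O(\eta)$.*

*(b) System (3.2) has a unique solution. It is nonnegative, and $\kappa_1+\kappa_2=\tau(Q)$.*

*(c) In the normalized model, $b$, $Q$ and $\kappa$ are bounded and Lipschitz in $\varphi$, uniformly in $p$.*

*Proof.* (a) Since $\sum_k\tau(b_kC_kQ)=1$, system (3.1) is equivalent to (A.2). Diagonalizing $C_1$ shows that $h=h(b_1/b_2)$ is a continuous nondecreasing function of the ratio. Thus
$$x\mapsto x-h\Big(\frac{\rho_1-x}{\rho_2-1+x}\Big)$$
is strictly increasing on $[0,1]$, nonpositive at $0$ and nonnegative at $1$. It has exactly one zero.

For stability, suppose $\tilde b_1/\tilde b_2\ge b_1/b_2$; the other case is symmetric. Then $\tilde h\ge h$, so $\tilde b_1\le b_1+\eta$ and $\tilde b_2\ge b_2-\eta$. Therefore
$$1-\eta/b_2\le\tilde b_2/b_2\le\tilde b_1/b_1\le1+\eta/b_1 .$$

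(b) System (3.2) reads $\kappa=f+K\kappa$, with nonnegative coefficients
$$f_k=\frac{b_k^2}{\rho_k}\tau(C_kQ^2),\qquad K_{kl}=\frac{b_k^2}{\rho_k}\tau(C_kQC_lQ).$$
Let $\pi_k=\rho_k/b_k$. By (3.1),
$$\sum_k\pi_kf_k=\tau(Q),\qquad \sum_k\pi_kK_{kl}=\tau(C_lQ)=\pi_l-1\le\pi_l/\rho_l ,$$
where the inequality uses $b_l\ge\rho_l-1$. So $K$ contracts the $\pi$-weighted $\ell^1$ norm by the factor $\max_l\rho_l^{-1}<1$. The unique solution is $\kappa=\sum_{j\ge0}K^jf\ge0$. Pairing $\kappa=f+K\kappa$ with $\pi$ gives $\kappa_1+\kappa_2=\tau(Q)$.

(c) Boundedness follows from (A.1), (A.2) and (b). The pair $b(\varphi')$ solves the equations at $\varphi$ up to $O(|\varphi-\varphi'|)$, so $b$ is Lipschitz by (a). Hence so are $Q$, $f$, $K$ and $\kappa=(I-K)^{-1}f$. ∎

## B Proof of Theorem 3.2

We use the unnormalized quantities of Section 3 and put $\delta'=\delta/\sqrt{\rho_1}$.

**Step I: Comparing the two bias formulas.** Let $\lambda_j\ge\lambda$ be the singular values of $M$, and let $w_j$ be the coordinates of $u$ in the left singular basis. Define
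$$h_j=\frac{b_1\lambda_j^2}{b_1\lambda_j^2+b_2},\qquad g_j=(1+\kappa_2)\frac{h_j^2}{\lambda_j^2}.$$
Then $h=p^{-1}\sum_jh_j$. The two bias formulas and the first equation of (3.2) become
$$B_\star=\sum_jw_j^2\big(g_j+\kappa_1(1-h_j)^2\big),\qquad \Delta_{\rm bias}=\frac{\rho_1^2}{b_1^2}\sum_jw_j^2\big(g_j+\kappa_1h_j^2\big),\tag{B.1}$$
$$\rho_1\kappa_1=\frac1p\sum_j\big(g_j+\kappa_1h_j^2\big).\tag{B.2}$$

By (A.2), $b_2\ge h\ge b_1\lambda^2/(b_1\lambda^2+b_2)$. Lemma A.1(b) and the AM-GM inequality then give
$$\kappa_2\le\tau(Q)\le\frac1{b_1\lambda^2+b_2}\le\frac{b_2}{b_1\lambda^2},\qquad \frac{h_j^2}{\lambda_j^2}\le\min\Big(\frac1{\lambda^2},\frac{b_1}{4b_2}\Big).\tag{B.3}$$
Hence $g_j\le g:=5/(4\lambda^2)$.

Let $\omega=\rho_1/(\rho_1-1)$, so that $1\le\rho_1/b_1\le\omega$. Equation (B.2) gives $\kappa_1\le g/(\rho_1-1)=(\omega-1)g$. Subtracting the formulas in (B.1),
$$|\Delta_{\rm bias}-B_\star|\le\big((\omega^2-1)g+\omega^2\kappa_1\big)\|u\|^2\le(\omega^3-1)\,g\,\|u\|^2 .$$
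With $r=\rho_1^{-1/2}$, we have
$$\omega^3-1\le\frac{3r^2}{(1-r^2)^3}\le\frac{3r^2}{(1-r)^4},\qquad \delta\ge\frac{4r}{(1-r)^4}\cdot\frac{\|u\|^2}{\lambda^2}.$$
We conclude that
$$|\Delta_{\rm bias}-B_\star|\le\tfrac{15}{16}\,\delta'.\tag{B.4}$$

The same bounds show that $\Delta_{\rm bias}=O(\delta)$. Moreover, $\kappa_1+\kappa_2=\tau(Q)\le1/(\rho_2-1)$, so (B.1) and (B.3) show that $B_\star$ and $\Delta_{\rm bias}$ are $O(\|u\|^2)$.

**Step II: Variance reduction.** Work on the event of Lemma 3.1 with $\varepsilon=1/6$. All $o(\cdot)$ terms below are uniform in $v$. Let $\mu=\|M\|^2$ and $V=\mathrm{Var}(0)-\mathrm{Var}(v)$, so that $L(0)-L(v)=V-\mathrm{Bias}(v)$.

By (A.2), $\tau(Q)=(1-h)/b_2$, which equals $1/(\rho_2-1)$ at $v=0$. Since $\lambda_j^2\asymp\mu$ for all $j$,
$$\Delta_{\rm var}=\frac{\sigma^2\rho_2h}{(\rho_2-1)b_2}\asymp\sigma^2\min(\mu,1),\qquad V=\Delta_{\rm var}+O(\sigma^2p^{-1/3}).$$
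Thus $V=(1+o(1))\Delta_{\rm var}$ when $\mu\ge p^{-1/4}$.

The matrix $W$ is affine in $\mu$, and $\operatorname{Tr}W^{-1}$ is convex in $W$. So $V$ is a concave function of $\mu$ that vanishes at $0$, and $V(\mu)\ge\mu V(1)$ for $\mu\le1$. Consequently $V\ge c\Delta_{\rm var}>0$ for every $v\ne0$.

**Step III: The sign of the transfer.** Write $\Delta=\Delta_{\rm var}-\Delta_{\rm bias}$. If $u=0$, then $\Delta>0=\delta'$ and $L(0)-L(v)=V>0$, as required. Suppose $u\neq0$ and $|\Delta|\ge\delta'$. Since $\delta\asymp\|u\|^2/\mu$, Lemma 3.1 gives $\mathrm{Bias}(v)=B_\star+o(\delta)$.

If $\mu\ge p^{-1/4}$, then (B.4) and $\Delta_{\rm var}\le|\Delta|+O(\delta)$ give
$$|L(0)-L(v)-\Delta|\le\tfrac{15}{16}\delta'+o(\delta)+o(\Delta_{\rm var})<|\Delta| .$$
So $L(0)-L(v)$ has the sign of $\Delta$.

If $\mu<p^{-1/4}$, then $\|u\|^2=o(\delta)$, so both $\Delta_{\rm bias}$ and $\mathrm{Bias}(v)$ are $o(\delta)$. This rules out $\Delta\le-\delta'$. In the remaining case $\Delta\ge\delta'$, we have $V\ge c\Delta_{\rm var}\ge c\delta'>\mathrm{Bias}(v)$. ∎

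## C Proof of Lemma 3.1

### C.1 Notation and basic tools

We write $X=O_*(s)$ if $(\mathbb E\|X\|^q)^{1/q}\le c_qs$ for every $q\ge2$. The norm is Euclidean for vectors and spectral for matrices. These bounds can be added, multiplied (by Hölder's inequality) and passed through conditional expectations. By Markov's inequality, they imply $\|X\|\le p^\varepsilon s$ w.h.p. We abbreviate
$$X\approx X'\quad\Longleftrightarrow\quad X-X'=O_*(p^{-1/2}).$$

We use two classical inequalities, valid for $q\ge2$.

- **Quadratic forms** [19, Lemma B.26]. If $z$ has independent centered entries of variance one and $T$ is deterministic, then $\|z^\top Tz-\operatorname{Tr}T\|_{L^q}\le c_q\|T\|_F$. Here $c_q$ depends only on $q$ and on a bound for the $2q$-th moments of the entries.
- **Burkholder's inequality** [19, Lemma 2.12], combined with Minkowski's inequality. Martingale differences $d_i$ satisfy $\|\sum_id_i\|_{L^q}^2\le c_q\sum_i\|d_i\|_{L^q}^2$.

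Let $z_i$ run over the rows of $Z_1$ and $Z_2$. Suppose a vector $a$ and a matrix $T$ are $O_*(1)$ and independent of $z_i$. Applying the first inequality conditionally to $aa^\top$ and to $T$ gives
$$a^\top z_i=O_*(1),\qquad p^{-1}z_i^\top Tz_i\approx\tau(T).\tag{C.1}$$
Next, let $F$ and $F_i$ be scalar functions of the rows, where $F_i$ does not depend on $z_i$. Then
$$F-F_i=O_*(p^{-1})\ \text{ uniformly in } i\quad\Longrightarrow\quad F\approx\mathbb EF.\tag{C.2}$$
Indeed, with $\mathbb E_i=\mathbb E[\,\cdot\mid z_1,\dots,z_i]$, the martingale differences of $F$ are $(\mathbb E_i-\mathbb E_{i-1})(F-F_i)$, and Burkholder's inequality applies.

The last tool is proved in Appendix D.

**Lemma C.1.** *There is a constant $c>0$ such that any fixed set of $n_k-1$ rows of $Z_k$ satisfies $\sum z_iz_i^\top\succeq cpI$ w.h.p.*

### C.2 The leave-one-out argument

Work in the normalized model (A.1), with $\varphi$ and a unit vector $u$ fixed. All constants are uniform in $\varphi$, $u$ and $i$. In a formula about row $i$, the index $k$ denotes its task. From now on, $a$ and $T$ are deterministic and have bounded norm. Define
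$$x_i=A_kz_i,\qquad y_i=u_k^\top z_i,\qquad S=\frac1p\sum_ix_ix_i^\top,$$
$$G=(S+p^{-1}I)^{-1},\qquad \gamma=\frac1p\,G\sum_ix_iy_i .$$
The ridge $p^{-1}$ only ensures that expectations exist. Let $G_i$ and $\gamma_i$ be the same objects with row $i$ omitted.

**Step I: Removing one row.** We always have $\|G\|\le\|G_i\|\le p$. By Lemma C.1 and (A.1), $\|G_i\|=O(1)$ w.h.p. Hence $G$ and $G_i$ are $O_*(1)$. Since $GSG\preceq G$, we have $\|\gamma\|^2\le\|G\|\,p^{-1}\sum_iy_i^2$. Thus $\gamma=O_*(1)$, and likewise $\gamma_i=O_*(1)$.

Put
$$t_i=(1+p^{-1}x_i^\top G_ix_i)^{-1}\in(0,1],\qquad r_i=y_i-x_i^\top\gamma_i=z_i^\top(u_k-A_k^\top\gamma_i)=O_*(1).$$
The Sherman–Morrison formula gives
$$G=G_i-p^{-1}t_iG_ix_ix_i^\top G_i,\qquad Gx_i=t_iG_ix_i,\tag{C.3}$$
$$\gamma=\gamma_i+p^{-1}t_ir_iG_ix_i,\qquad y_i-x_i^\top\gamma=t_ir_i .\tag{C.4}$$
Since $x_i=O_*(\sqrt p)$, we get $\gamma\approx\gamma_i$ and $\tau(TG)-\tau(TG_i)=O_*(p^{-1})$. By (C.1), also
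$$\|\gamma\|^2-\|\gamma_i\|^2=2p^{-1}t_ir_i\,\gamma_i^\top G_ix_i+\|\gamma-\gamma_i\|^2=O_*(p^{-1}).$$
Now (C.2) and (C.1) yield
$$\tau(TG)\approx\mathbb E\,\tau(TG),\qquad \|\gamma\|^2\approx\mathbb E\|\gamma\|^2,\qquad p^{-1}x_i^\top TG_ix_i\approx\mathbb E\,\tau(C_kTG).\tag{C.5}$$

**Step II: The variance.** Define
$$\tilde b_k=\frac{\rho_k}{1+\mathbb E\,\tau(C_kG)}\asymp1,\qquad \tilde Q=(\tilde b_1C_1+\tilde b_2C_2)^{-1}.$$
By (C.5), $t_i\approx\tilde b_k/\rho_k$. By (C.3),
$$I=G(S+p^{-1}I)=\frac1p\sum_it_iG_ix_ix_i^\top+\frac1pG .$$
Multiply on the left by $\tilde QT$, apply $\tau$, and use (C.5):
$$\tau(\tilde QT)\approx\sum_k\tilde b_k\,\mathbb E\,\tau(C_k\tilde QTG)=\mathbb E\,\tau(TG).$$
The choices $T=C_1,C_2$ show that $\tilde b$ solves (3.1) up to $O(p^{-1/2})$. Lemma A.1(a) gives $\tilde b\approx b$, and hence $\tilde Q\approx Q$. Therefore
$$\tau(TG)\approx\tau(TQ),\qquad t_i\approx b_k/\rho_k,\qquad p^{-1}x_i^\top TG_ix_i\approx\tau(C_kTQ).\tag{C.6}$$

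**Step III: The bias.** Let $\xi=\gamma-m$. We test the normal equations
$$\frac1p\sum_i(y_i-x_i^\top\gamma)\,x_i=\frac\gamma p\approx0$$
against $\psi=a+T\xi$. The vector $\psi_i=a+T(\gamma_i-m)$ is independent of $z_i$, so $x_i^\top\psi_i=O_*(1)$. By (C.4) and (C.6),
$$
\begin{aligned}
(y_i-x_i^\top\gamma)\,x_i^\top\psi
&=t_ir_i\,x_i^\top\psi_i+t_i^2r_i^2\,p^{-1}x_i^\top TG_ix_i\\
&\approx\frac{b_k}{\rho_k}\,r_ix_i^\top\psi_i+\frac{b_k^2}{\rho_k^2}\,\tau(C_kTQ)\,r_i^2 .
\end{aligned}
$$
Averaging over $z_i$ turns $r_ix_i$ into $A_ku_k-C_k\gamma_i$, and $r_i^2$ into $\|u_k-A_k^\top\gamma_i\|^2$. After this averaging, we may replace $\gamma_i,\psi_i$ by $\gamma,\psi$, because $\gamma_i\approx\gamma$.

Take full expectations, sum over $i$, and divide by $p$. By the definition of $m$, we have $\sum_kb_k(A_ku_k-C_k\gamma)=-Q^{-1}\xi$. We obtain
$$\mathbb E\,\xi^\top Q^{-1}(a+T\xi)\approx\sum_k\frac{b_k^2}{\rho_k}\,\tau(C_kTQ)\;\mathbb E\|u_k-A_k^\top\gamma\|^2 .\tag{C.7}$$

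First take $T=0$ and $a=Qe$, for an arbitrary unit vector $e$. This gives $\mathbb E\xi\approx0$.

Next take $a=0$ and $T=QD$. By (3.2), the coefficients on the right of (C.7) are exactly $\kappa_1$ and $\kappa_2$. Expanding the squares and using $\mathbb E\xi\approx0$,
$$\mathbb E\,\xi^\top D\xi\approx\sum_k\kappa_k\big(\|u_k-A_k^\top m\|^2+\mathbb E\,\xi^\top C_k\xi\big).$$
Since $D-\sum_k\kappa_kC_k=I$, this says $\mathbb E\|\xi\|^2\approx\sum_k\kappa_k\|u_k-A_k^\top m\|^2$. Together with (C.5),
$$\|\gamma\|^2\approx\mathbb E\|\gamma\|^2\approx\|m\|^2+\mathbb E\|\xi\|^2\approx B_\star .\tag{C.8}$$

**Step IV: Removing the ridge and varying $v$.** W.h.p., $Z_k^\top Z_k\succeq cpI$ and $\|Z_k\|_F\le p^2$ for both $k$. On this event, $\|S^{-1}\|=O(1)$ for every $\varphi$, and
$$S^{-1}=(I+p^{-1}S^{-1})G,\qquad \gamma^\circ:=\frac1pS^{-1}\sum_ix_iy_i=(I+p^{-1}S^{-1})\gamma .$$
So (C.6) and (C.8) imply that, for each fixed $(\varphi,u)$, w.h.p.
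$$|\tau(S^{-1})-\tau(Q)|+\big|\|\gamma^\circ\|^2-B_\star\big|\le\tfrac12\,p^{-1/2+\varepsilon}.\tag{C.9}$$

On the same event, the left side is $p^{C}$-Lipschitz in $(\varphi,u)$ for some constant $C$. For the random terms this follows from the bounds on $\|S^{-1}\|$ and $\|Z_k\|_F$. For the deterministic terms it follows from Lemma A.1(c).

Let $u$ range over the unit vectors of a fixed plane containing $\Sigma_1^{1/2}\beta_1$ and $\Sigma_1^{1/2}\beta_2$. The set of pairs $(\varphi,u)$ has a $p^{-C-1}$-net of polynomial size. A union bound gives (C.9), without the factor $\frac12$, for all these pairs simultaneously.

Finally, $S=(\cos^2\varphi)W/p$, so (2.1) reads
$$\mathrm{Var}(v)=\sigma^2\cos^2\varphi\;\tau(S^{-1}),\qquad \mathrm{Bias}(v)=\cos^2\varphi\;\|\gamma^\circ\|^2,$$
where $\gamma^\circ$ is evaluated at $u=\Sigma_1^{1/2}(\beta_1-v\beta_2)$. This vector lies in our plane, and both $\|\gamma^\circ\|^2$ and $B_\star$ are homogeneous of degree two in $u$. Undoing the normalization proves Lemma 3.1. ∎

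## D Proof of Lemma C.1

Let $\rho=\rho_k$, $\Phi_0=2/(\rho-1)$, $s=p^{1/4}$ and $\eta=p^{-1/16}$. We add the $n=\rho p-1$ matrices $z_iz_i^\top$ one at a time to a running sum $H$. We maintain a barrier $\ell<\lambda_{\min}(H)$ such that the potential $\Phi=\operatorname{Tr}(H-\ell I)^{-1}$ never increases. Initially $H=0$ and $\ell=-p/\Phi_0$, so $\Phi=\Phi_0$. Round $i$ has two moves.

**Moving back.** If $\lambda_{\min}(H)-\ell<s$, replace $\ell$ by $\ell-s$. This lowers $\Phi$ by at least $1/(2s)$. In either case, $R=(H-\ell I)^{-1}$ now satisfies $\|R\|\le1/s$ and $\|R\|_F^2\le\Phi_0/s$. It depends only on the earlier rows.

**Moving forward.** Let $\zeta_i=z_i^\top R^2z_i/\operatorname{Tr}R^2$, which has conditional mean one. The quadratic form inequality gives $\zeta_i=O_*(1)$ and $z_i^\top Rz_i=\operatorname{Tr}R+O_*(p^{-1/8})$. Thus w.h.p.
$$\zeta_i\le\eta s,\qquad z_i^\top Rz_i\le\Phi_0+\eta .\tag{D.1}$$
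Set $d=(1-\eta)^2\zeta_i/(1+\Phi_0+\eta)$ if (D.1) holds, and $d=0$ otherwise. Replace $(H,\ell)$ by $(H+z_iz_i^\top,\ell+d)$.

If $d=0$, the potential does not increase. Otherwise $d\le\eta s$, so the barrier stays below the spectrum. The matrix $R'=(R^{-1}-dI)^{-1}$ commutes with $R$ and satisfies $R\preceq R'\preceq R/(1-\eta)$. By the Sherman–Morrison formula, the potential changes by
$$d\operatorname{Tr}(RR')-\frac{z_i^\top R'^2z_i}{1+z_i^\top R'z_i}\le\Big(\frac d{1-\eta}-\frac{(1-\eta)\zeta_i}{1+\Phi_0+\eta}\Big)\operatorname{Tr}R^2=0 .$$

Since $\Phi$ stays positive, there are at most $2\Phi_0s$ backward moves. Their total length is at most $2\Phi_0\sqrt p$. W.h.p., (D.1) holds in every round, and Burkholder's inequality gives $\sum_i\zeta_i=n+O_*(\sqrt p)$. The final barrier therefore satisfies, w.h.p.,
$$\frac\ell p\ge\frac{\rho}{1+\Phi_0}-\frac1{\Phi_0}-o(1)=\frac{(\rho-1)^2}{2(\rho+1)}-o(1).$$
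Since $\lambda_{\min}(H)>\ell$, the lemma follows. ∎
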